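\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AR}{{\cal A}}
\newcommand{\FR}{{\cal F}}
\newcommand{\UR}{{\cal U}}
\newcommand{\VR}{{\cal V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ur}{{\underline r}}
\newcommand{\cq}{\hfill$\diamond$\medskip}
\newcommand{\dem}{\noindent\underline{Proof}: }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Sharp H\"older thresholds for the equivalence of stochastic and deterministic invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine, on the H\"older scale $C^{1,\alpha}$, how smooth the diffusion coefficient must be for a stochastic control system and its deterministic control system to have the same invariant closed sets. The state space is a separable Hilbert space, the Brownian motion is finite-dimensional, the coefficients are bounded and the Stratonovich drift is Lipschitz. No nondegeneracy is assumed. If adapted controls act on the drift only, $\alpha\geq 1/2$ suffices, and every $\alpha<1/2$ admits a counterexample in $\R^3$. If these controls are deterministic or absent, $\alpha\geq\sqrt2-1$ suffices, and every smaller exponent admits a counterexample in $\ell^2$. In both ranges, endpoints included, the equation has a unique strong solution, which is the limit of its Wong--Zakai approximations. For deterministic controls the Stroock--Varadhan support theorem also holds. If the control acts on the diffusion coefficient, the $C^{1,1}$ assumption of Da Prato and Frankowska cannot be lowered to any $\alpha<1$.

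\medskip\noindent
\textit{Keywords:} invariance of closed sets, stochastic control system, Stratonovich equation, pathwise uniqueness, support theorem, stochastic Taylor expansion.

\noindent
\textit{MSC2020:} 60H10, 93E03, 60L90.

\section{Introduction}
This paper compares the stochastic control system
\begin{equation}\label{S0}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t)\circ dW_t,\qquad X_0=x,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, with the deterministic system
\begin{equation}\label{D}
x'(t)=b(x(t),u(t))+\sigma(x(t))v(t),\qquad x(0)=x,
\end{equation}
in which the noise has become a second control $v$. For smooth coefficients and no control $u$, the two systems leave the same closed sets invariant (see \cite{wz}, \cite{sv}, \cite{d}, \cite{sus}, \cite{ad}). Da Prato and Frankowska \cite{df} proved this in $\R^n$ for controlled systems, with $\sigma$ of class $C^{1,1}$ in the state and allowed to depend on $u$. Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt} gave a short proof, based on a stochastic Taylor expansion and on a reduction to constant controls. They describe the hypotheses as minimal. We ask whether they are.

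The natural assumption on $b$ is Lipschitz continuity, which makes (\ref{D}) well posed. If $\sigma$ is only $C^{1,\alpha}$ with $\alpha<1$, the It\^o drift of (\ref{S0}) is then merely H\"older continuous, while the noise may be degenerate. So even uniqueness for (\ref{S0}) is in question. The answer depends on where the control acts and on what it knows.

\begin{center}
\begin{tabular}{l|l|l}
control & equivalence holds & counterexamples\\ \hline
adapted, in $b$ and $\sigma$ & $\alpha=1$ (in $\R^n$, \cite{df}) & $\alpha<1$, in $\R^2$\\
adapted, in $b$ & $\alpha\geq1/2$ & $\alpha<1/2$, in $\R^3$\\
deterministic in $b$, or none & $\alpha\geq\sqrt2-1$ & $\alpha<\sqrt2-1$, in $\ell^2$
\end{tabular}
\end{center}

\noindent
We prove all entries except the one due to \cite{df}. The two positive results hold in every separable Hilbert space, and they include strong existence, pathwise uniqueness and convergence of Wong--Zakai approximations. The counterexamples of the first two lines are invariant under all deterministic controls, so it is the reduction to constant controls that fails in them. The last line is sharp for the class of all Hilbert spaces. We do not claim that it is sharp in a fixed finite dimension.

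Earlier work that we know of needs either two derivatives or ellipticity. In Hilbert spaces, Nakayama \cite{n} treats invariance for $\sigma$ of class $C^2$, with an unbounded linear drift that we do not allow. Abi Jaber, Bouchard and Illand \cite{abi}, and in infinite dimension Abi Jaber and Tappe \cite{at}, characterize the existence of a weak solution living in a closed set. They can move the smoothness assumption ($C^{1,1}$, respectively $C^2$) from $\sigma$ to $\sigma\sigma^*$, and \cite{at} requires the set to have the Heine--Borel property. Rough path theory needs two derivatives for uniqueness. Davie \cite{dav} showed that this cannot be improved if $\sigma$ may depend on the whole Brownian path; in our counterexamples $\sigma$ is deterministic. Matsuda and Perkowski \cite{mp} and Matsuda and Mayorcas \cite{mm} go below the pathwise thresholds for fractional Brownian drivers, in finite dimension and for elliptic $\sigma$.

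The two new exponents have a common origin. Over a time $\tau$, the solution is a polynomial in the increment of $W$ and its L\'evy area, up to an error $\tau^\kappa$. One has $\kappa=1+\alpha/2$ for deterministic controls, but only $\kappa=1$ for adapted ones. We integrate by parts in the variables of this polynomial rather than in the state variable, so neither ellipticity nor the dimension of the state space plays a role. Each dyadic time scale then contributes $\tau^{\alpha\kappa-1/2}$ to the rate at which two solutions separate. The condition $\alpha\kappa\geq1/2$ gives $1/2$ and $\sqrt2-1$.

The summation over scales is a discrete form of L\^e's stochastic sewing \cite{le}, and averaging over a frozen expansion is an idea also used in \cite{mp}, \cite{mm}. At the endpoints a logarithm appears, as in the critical sewing lemma of \cite{bz}, and we absorb it as one does for log-Lipschitz differential equations.

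\section{Main Theorems}
Let $H$ be a separable real Hilbert space, $U$ a compact metric space and $0<\alpha\leq1$. We make the following assumption.

\medskip\noindent
$(H_\alpha)$ The map $b:H\times U\to H$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The maps $\sigma^1,\dots,\sigma^d:H\to H$ are bounded and Fr\'echet differentiable, and the $D\sigma^i$ are bounded and $\alpha$-H\"older in operator norm.

\medskip\noindent
We write $\sigma(x)v=\sum_i\sigma^i(x)v^i$, $\sigma^{ij}=D\sigma^j\,\sigma^i$ and $c=\sum_i\sigma^{ii}$. Let $W$ be a $d$-dimensional $(\FR_t)$-Brownian motion on a filtered probability space with the usual conditions. Denote by $\UR$ the set of progressively measurable $U$-valued processes, and by $\AR\subset\UR$ the deterministic ones. A solution of (\ref{S0}) is a continuous adapted process satisfying
\begin{equation}\label{S}
X_t=x+\int_0^t\Big(b(X_r,u_r)+\frac12c(X_r)\Big)dr+\int_0^t\sigma(X_r)\,dW_r .
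\end{equation}
If $\sigma$ depends on $u$, the same definition is used with $D=D_x$, as in \cite{df}, \cite{bqrt}. This occurs only in Theorem \ref{sharp} iii).

For $u\in\AR$ and $v\in L^1_{loc}([0,\infty),\R^d)$, let $x^{x,u,v}$ be the unique solution of (\ref{D}). For $u\in\UR$, the Wong--Zakai approximation $X^{x,u,m}$ is obtained by solving (\ref{D}) path by path, with $v$ the derivative of the piecewise linear interpolation of $W$ with mesh $4^{-m}$.

\begin{definition}
A nonempty closed set $K\subset H$ is {\em invariant for (\ref{S})} under a class of controls if, for each control in the class, every solution starting in $K$ satisfies $P[X_t\in K]=1$ for all $t\geq0$. It is {\em invariant for (\ref{D})} if $x^{x,u,v}(t)\in K$ for all $x\in K$, all $u$, $v$ as above and all $t\geq0$.
\end{definition}

\begin{theorem}\label{wp}
Assume $(H_\alpha)$ and one of the conditions
\[
{\rm(A)}\quad\alpha\geq\tfrac12\ \mbox{ and }\ u\in\UR,\qquad\qquad
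{\rm(B)}\quad\alpha\geq\sqrt2-1\ \mbox{ and }\ u\in\AR .
\]
i) For every $x\in H$, equation (\ref{S}) has exactly one solution $X^{x,u}$.\\
ii) For every $T$ there are $C,\gamma>0$, depending only on $T$, $d$, $\alpha$ and the bounds in $(H_\alpha)$, such that for $m\geq1$ and $|x-y|\leq1$,
\[
E\sup_{t\leq T}|X^{x,u}_t-X^{y,u,m}_t|^2\leq C\,(|x-y|+2^{-m})^\gamma .
\]
iii) In case {\rm(B)}, the support of the law of $X^{x,u}$ in $C([0,T],H)$ is the closure of $\{x^{x,u,v}:v\in L^1([0,T],\R^d)\}$.
\end{theorem}

Let $d_K$ be the distance to $K$. We call $\nu\in H$ a proximal normal at $x\in K$ if $d_K(x+\nu)=|\nu|$.

\begin{theorem}\label{inv}
Assume $(H_\alpha)$ with $\alpha\geq\sqrt2-1$. For a nonempty closed set $K\subset H$, assertions a)--d) are equivalent:\\
a) $K$ is invariant for (\ref{S}) under constant controls;\\
b) $K$ is invariant for (\ref{S}) under all $u\in\AR$;\\
c) $K$ is invariant for (\ref{D});\\
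d) for every $x\in K$, every proximal normal $\nu$ at $x$ and every $u\in U$,
\[
\langle\nu,b(x,u)\rangle\leq0,\qquad\langle\nu,\sigma^i(x)\rangle=0,\quad i=1,\dots,d.
\]
If $\alpha\geq1/2$, they are also equivalent to\\
e) $K$ is invariant for (\ref{S}) under all $u\in\UR$.
\end{theorem}

\begin{theorem}\label{sharp}
In each of the following settings there are coefficients satisfying $(H_\alpha)$, a closed hyperplane $K$ through $0$ which is invariant for (\ref{D}), and a control for which (\ref{S}) has two solutions starting at $0$. One of them stays in $K$. The other is almost surely outside $K$ at all positive times.\\
i) $0<\alpha<1/2$, $H=\R^3$, $d=1$, $U=[-1,1]$.\\
ii) $0<\alpha<\sqrt2-1$, $H=\ell^2$, $d=2$, $b=0$, no control.\\
iii) $0<\alpha<1$, $H=\R^2$, $d=1$, $U=[-1,1]$, $b=0$, and $\sigma$ depends on $u$, with $(H_\alpha)$ holding uniformly in $u$.\\
In i) and iii) the control is continuous and adapted to $W$, and $K$ is invariant for (\ref{S}) under all $u\in\AR$.
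\end{theorem}

\begin{remark}{\rm
Our $b$ is the Stratonovich drift, written $\tilde b$ in \cite{bqrt}, where the It\^o drift is assumed Lipschitz instead. The two assumptions agree for $\alpha=1$. With a Lipschitz It\^o drift the equivalence fails for every $\alpha<1$; see Remark \ref{ito}.}
\end{remark}

Theorem \ref{sharp} is proved in Section 3. The other two rest on three lemmas, for which we need some notation. We write $\|\cdot\|$ for the norm of $L^2(\Omega,H)$ and $E_s=E[\,\cdot\,|\FR_s]$. The notation $\eta=O_s(a)$ means that $E_s|\eta|^p\leq C_pa^p$ a.s.\ for every $p<\infty$. Unless stated otherwise, constants depend only on $d$, $\alpha$ and the bounds in $(H_\alpha)$. A dyadic interval of level $k\geq0$ is an interval $[l2^{-k},(l+1)2^{-k}]$. When $s<t$ are given, $\tau=t-s$.

Consider the free nilpotent group of step two,
\[
G=\{g=(w,M)\in\R^d\times\R^{d\times d}:M+M^*=ww^*\},
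\]
with product $(w,M)(w',M')=(w+w',M+M'+ww'^*)$. Put
\[
W_{s,t}=W_t-W_s,\qquad\WW^{ij}_{s,t}=\int_s^tW^i_{s,r}\circ dW^j_r,\qquad\bW_{s,t}=(W_{s,t},\WW_{s,t})\in G .
\]
Then $\bW_{s,t}$ is independent of $\FR_s$, and $\bW_{s,t}=\bW_{s,r}\bW_{r,t}$ for $s\leq r\leq t$. The Taylor polynomial of the system is
\[
\pi^u_{s,t}(y,g)=y+\int_s^tb(y,u_r)\,dr+\sum_i\sigma^i(y)w^i+\sum_{i,j}\sigma^{ij}(y)M^{ij}.
\]

\begin{lemma}\label{taylor}
Assume $(H_\alpha)$ and let $u\in\UR$. Any solution $X$ of (\ref{S}) satisfies, for $0<\tau\leq1$ and $p<\infty$,
\begin{equation}\label{T1}
E|X_t-X_s|^p\leq C_p\tau^{p/2},
\end{equation}
\begin{equation}\label{T2}
X_t-\pi^u_{s,t}(X_s,\bW_{s,t})=O_s(\tau^{1+\alpha/2}).
\end{equation}
The process $X^{x,u,m}$ satisfies (\ref{T1}) for $0<\tau\leq1$, and (\ref{T2}) on all dyadic intervals of level at most $m$, with constants independent of $m$.
\end{lemma}

\dem
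Let first $X=X^{x,u,m}$ and $h=4^{-m}$. Its value at a point $a$ of the grid $h\mathbb{N}$ is $\FR_a$-measurable. Put $\Delta=W_{a,a+h}$ and $\eta=h+|\Delta|$. For $r\in[a,a+h]$ we have $|X_r-X_a|\leq C\eta$, and hence
\[
\Big|X_r-X_a-\frac{r-a}h\sigma(X_a)\Delta\Big|\leq C(h+\eta^2).
\]
Expanding $\sigma(X_r)$ to first order gives
\[
X_{a+h}-X_a=\int_a^{a+h}b(X_a,u_r)dr+\sigma(X_a)\Delta+\frac12\sum_{i,j}\sigma^{ij}(X_a)\Delta^i\Delta^j+O_a(h^{1+\alpha/2}).
\]
Let $\ur$ be the last grid point before $r$. We sum over the steps and apply Burkholder's inequality to the centered quadratic terms. For grid points $s<t\leq s+1$ this yields
\begin{equation}\label{sum}
\begin{aligned}
X_t-X_s={}&\int_s^t\Big(b(X_\ur,u_r)+\frac12c(X_\ur)\Big)dr+\int_s^t\sigma(X_\ur)\,dW_r\\
&+O_s\big(\sqrt{\tau h}+\tau h^{\alpha/2}\big).
\end{aligned}
\end{equation}
A solution of (\ref{S}) satisfies (\ref{sum}) at all times, with $\ur=r$ and $h=0$.

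In both cases (\ref{sum}) gives first $X_t-X_s=O_s(\tau^{1/2})$, and then $X_t-X_s=\sigma(X_s)W_{s,t}+O_s(\tau)$. The first bound proves (\ref{T1}), since inside a step the Wong--Zakai path has speed at most $C\eta/h$. Together the two bounds give, for $s\leq r\leq t$,
\[
\sigma^j(X_\ur)-\sigma^j(X_s)-\sum_i\sigma^{ij}(X_s)W^i_{s,r}=O_s\big(\tau^{(1+\alpha)/2}+\sqrt h\big).
\]
Also $b(X_\ur,u_r)-b(X_s,u_r)$ and $c(X_\ur)-c(X_s)$ are $O_s(\tau^{\alpha/2})$. Inserting this in (\ref{sum}) proves (\ref{T2}) with the additional error $O_s(\sqrt{\tau h})$. On a dyadic interval of level at most $m$ we have $h\leq\tau^2$, so this error is $O_s(\tau^{3/2})$.
\cq

By an {\em approximate solution of order $m$} we mean a solution of (\ref{S}), or a process $X^{x,u,m'}$ with $m'\geq m$. We shall compare two of them using only (\ref{T1}), (\ref{T2}) and their adaptedness on the grid $2^{-m}\mathbb{N}$.

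From now on (A) or (B) holds. In case (A) let $\bar u$ be any constant control and $\kappa=1$. In case (B) let $\bar u=u$ and $\kappa=1+\alpha/2$. Then $\pi=\pi^{\bar u}$ is a deterministic map. An approximate solution $Y$ of order $m$ satisfies, on dyadic intervals of level at most $m$,
\begin{equation}\label{kappa}
Y_t-\pi_{s,t}(Y_s,\bW_{s,t})=O_s(\tau^\kappa),\qquad\mbox{and}\qquad\alpha\kappa\geq\tfrac12 .
\end{equation}
This is the only way in which (A) and (B) enter.

We use $w$ and the antisymmetric part of $M$ as coordinates on $G$, with Lebesgue measure $dg$. The vector fields
\[
\VR_i\varphi(g)=\frac d{d\varepsilon}\Big|_{\varepsilon=0}\varphi\big(g\,(\varepsilon e_i,\tfrac12\varepsilon^2e_ie_i^*)\big)
\]
are left invariant and divergence free. The law of $\bW_{s,s+t}$ has a density $\rho_t$, the heat kernel of $\frac12\sum_i\VR_i^2$. It is a Schwartz function, it satisfies $\rho_t(g^{-1})=\rho_t(g)$, and it is obtained from $\rho_1$ by the dilation $(w,M)\mapsto(\sqrt t\,w,tM)$ \cite[Chapter 1]{fs}. In particular $\rho_1(0)=\int\rho_{1/2}^2\,dg>0$.

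Set $N_t(g)=1+(|w|^2+|M|)/t$. For every bounded $C^1$ map $\varphi:G\to H$ with polynomially growing derivative, integration by parts and scaling give
\begin{equation}\label{ibp}
E\,\VR_i\varphi(\bW_{s,s+t})=-\int\varphi\,\VR_i\rho_t\,dg,\qquad\int N_t\,|\VR_i\rho_t|\,dg\leq Ct^{-1/2}.
\end{equation}

For $y,z\in H$ put $F^i_z(y)=\sigma^i(y+z)-\sigma^i(y)$. The derivative $DF^i_z$ is bounded and $\alpha$-H\"older, uniformly in $z$. Writing $F^i_z(y)=\int_0^1D\sigma^i(y+\lambda z)z\,d\lambda$, we also get
\begin{equation}\label{F}
|F^i_z(y)-F^i_{z'}(y')|\leq C|z|\,|y-y'|^\alpha+C|z-z'|.
\end{equation}
The following deterministic quantity is an averaged substitute for $\tau(c(y+z)-c(y))$:
\[
\Gamma_{s,t}(y,z)=\sum_i\int_s^tE\big[\VR_i\varphi^i_r(\bW_{s,r})\big]dr,\qquad\varphi^i_r(g)=F^i_z\big(\pi_{s,r}(y,g)\big).
\]

\begin{lemma}\label{germ}
For $0<\tau\leq1$ the following hold.\\
i) $|\Gamma_{s,t}(y,z)|\leq C|z|\,\tau^{(1+\alpha)/2}$.\\
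ii) $|\Gamma_{s,t}(y,z)-\tau(c(y+z)-c(y))|\leq C\tau(|z|+\tau^{\alpha/2})$.\\
iii) Let $X,Y$ be approximate solutions of order $m$ for the same control. Put $Z=X-Y$ and $\Gamma_{s,t}=\Gamma_{s,t}(Y_s,Z_s)$. For a dyadic interval $I=[s,t]$ of level less than $m$, with midpoint $s'$, let $R_I=\Gamma_{s,s'}+\Gamma_{s',t}-\Gamma_{s,t}$. Then
\[
\|E_sR_I\|\leq C\tau\|Z_s\|+C\tau^{1/2}\|Z_{s'}-Z_s\|.
\]
\end{lemma}

\dem
i) By (\ref{F}), $|\varphi^i_r(g)-\varphi^i_r(0)|\leq C|z|(r-s)^{\alpha/2}N_{r-s}(g)$. Apply (\ref{ibp}) to $\varphi^i_r-\varphi^i_r(0)$ and integrate in $r$.

ii) We have $\VR_i\pi_{s,r}(y,\cdot)(g)=\sigma^i(y)+\sum_k\sigma^{ki}(y)w^k$. Since $DF^i_z$ is bounded and $\alpha$-H\"older,
\[
E\big|\VR_i\varphi^i_r(\bW_{s,r})-DF^i_z(y)\sigma^i(y)\big|\leq C\tau^{\alpha/2}.
\]
It remains to note that
\[
c(y+z)-c(y)-\sum_iDF^i_z(y)\sigma^i(y)=\sum_iD\sigma^i(y+z)F^i_z(y),
\]
which is bounded by $C|z|$.

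iii) For $r>s'$ write $\bW_{s,r}=\bW_{s,s'}\bW_{s',r}$. Since $\VR_i$ is left invariant, we can apply (\ref{ibp}) to the second factor alone. As $\bW_{s,s'}$ is independent of $\FR_s$, we obtain
\begin{equation}\label{defect}
E_sR_I=-\sum_i\int_{s'}^t\!\int E_s\big[F^i_{Z_{s'}}(y')-F^i_{Z_s}(y'')\big]\,\VR_i\rho_{r-s'}(g)\,dg\,dr,
\end{equation}
where $y'=\pi_{s',r}(Y_{s'},g)$ and $y''=\pi_{s,r}(Y_s,\bW_{s,s'}g)$. By the group law,
\begin{align*}
y'-y''={}&\big[Y_{s'}-\pi_{s,s'}(Y_s,\bW_{s,s'})\big]+\Big[\int_{s'}^r\big(b(Y_{s'},\bar u_a)-b(Y_s,\bar u_a)\big)da\Big]\\
&+\sum_j\Big[\sigma^j(Y_{s'})-\sigma^j(Y_s)-\sum_i\sigma^{ij}(Y_s)W^i_{s,s'}\Big]w^j\\
&+\sum_{i,j}\big[\sigma^{ij}(Y_{s'})-\sigma^{ij}(Y_s)\big]M^{ij}.
\end{align*}
It follows from (\ref{kappa}) that $Y_{s'}-Y_s=\sigma(Y_s)W_{s,s'}+O_s(\tau)$. Hence the four brackets are, in order,
\[
O_s(\tau^\kappa),\qquad O_s(\tau^{3/2}),\qquad O_s(\tau^{(1+\alpha)/2}),\qquad O_s(\tau^{\alpha/2}).
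\]
Moreover $|w|\leq\tau^{1/2}N_{r-s'}(g)$ and $|M|\leq\tau N_{r-s'}(g)$. Thus $y'-y''=O_s(\tau^\kappa N_{r-s'}(g))$. By (\ref{F}), the conditional expectation in (\ref{defect}) is bounded by
\[
C|Z_s|\,\tau^{\alpha\kappa}N_{r-s'}(g)+CE_s|Z_{s'}-Z_s|.
\]
By (\ref{ibp}), the integration in $g$ and $r$ contributes a factor $C\tau^{1/2}$. Since $\alpha\kappa\geq1/2$, the claim follows.
\cq

\begin{lemma}\label{stab}
For every $T$ there are $C,\gamma>0$ such that any two approximate solutions $X,Y$ of order $m$ for the same control, with $|X_0-Y_0|\leq1$, satisfy
\[
E\sup_{t\leq T}|X_t-Y_t|^2\leq C\,(|X_0-Y_0|+2^{-m})^\gamma .
\]
\end{lemma}

\dem
We keep the notation of Lemma \ref{germ} iii).

{\em Step 1: summation over scales.} Fix $1\leq n\leq m$ and put $h=2^{-n}$, $\varepsilon=h^{\alpha/2}$. Let $J$ be a dyadic interval of level $k_0\leq n$, with left endpoint $s_0$. For $k_0\leq k\leq n$ define the finite numbers
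\[
S=\varepsilon+\max_{a\in J\cap h\mathbb{N}}\|Z_a\|,\qquad Q_k=\max\,2^{k/2}\|Z_t-Z_s\|,
\]
the second maximum being over the dyadic intervals $[s,t]\subset J$ of level $k$.

Let $[a,a+h]\subset J$ be of level $n$. We apply (\ref{T2}) to both processes and use Lemma \ref{germ} ii). This gives
\[
Z_{a+h}-Z_a=\tfrac12\Gamma_{a,a+h}+\mu_a+\eta_a,\qquad\|\eta_a\|\leq ChS,
\]
where
\begin{align*}
\mu_a={}&\big(\sigma(X_a)-\sigma(Y_a)\big)W_{a,a+h}\\
&+\sum_{i,j}\big(\sigma^{ij}(X_a)-\sigma^{ij}(Y_a)\big)\big(\WW^{ij}_{a,a+h}-\tfrac h2{\bf 1}_{i=j}\big).
\end{align*}
The $\mu_a$ are martingale differences, and $\|\mu_a\|\leq C(\sqrt h\,\|Z_a\|+h)\leq C\sqrt h\,S$. So, on a dyadic interval $[s,t]\subset J$ of level $k$,
\[
\|Z_t-Z_s\|\leq CS\sqrt\tau+\Big\|\sum_a\Gamma_{a,a+h}\Big\|,\qquad
\sum_a\Gamma_{a,a+h}=\Gamma_{s,t}+\sum_{l=k}^{n-1}\sum_IR_I .
\]
In the last sum $I$ runs over the $\tau2^l$ dyadic subintervals of $[s,t]$ of level $l$.

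For fixed $l$, split each $R_I$ into its conditional expectation at the left endpoint of $I$ and a centered part. The centered parts are orthogonal, and each has norm at most $CS2^{-l(1+\alpha)/2}$ by Lemma \ref{germ} i). Their sum has norm at most $CS\sqrt\tau\,2^{-l\alpha/2}$, which is summable in $l$. By Lemma \ref{germ} iii), the sum of the conditional expectations has norm at most $C\tau(S+Q_{l+1})$. Finally $\|\Gamma_{s,t}\|\leq CS\sqrt\tau$. Therefore
\begin{equation}\label{rec}
Q_k\leq CS\big(1+n2^{-k/2}\big)+C2^{-k/2}\sum_{l=k+1}^nQ_l .
\end{equation}
The sums $P_k=\sum_{l=k}^nQ_l$, with $P_{n+1}=0$, thus satisfy
\[
P_k\leq(1+C2^{-k/2})P_{k+1}+CS(1+n2^{-k/2}).
\]
The product $\prod_{k\geq0}(1+C2^{-k/2})$ converges, so $P_k\leq CnS$. Returning to (\ref{rec}), we find $Q_k\leq CS(1+n2^{-k/2})$. Each point of $J\cap h\mathbb{N}$ is reached from $s_0$ through dyadic intervals of distinct levels between $k_0$ and $n$. Hence, with $C_0$ independent of $n$ and $J$,
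\begin{equation}\label{absorb}
S\leq\varepsilon+\|Z_{s_0}\|+C_0\big(|J|^{1/2}+n|J|\big)S .
\end{equation}

{\em Step 2: short times.} Choose $c_0\in(0,1)$ with $C_0(\sqrt{c_0}+c_0)\leq1/2$, and a negative power of two $T_1\leq\alpha c_0/8$. Choose $n_0$ such that $2^{-n}\leq c_0/n\leq T_1$ for all $n\geq n_0$.

Let $n_0\leq n\leq m$. Each interval $[jT_1,(j+1)T_1]$ is a union of at most $n\alpha/4$ dyadic intervals $J$ with $c_0/(2n)<|J|\leq c_0/n$. On each of them (\ref{absorb}) gives $S\leq2(\varepsilon+\|Z_{s_0}\|)$. The total amplification is thus at most $2^{n\alpha/4}=\varepsilon^{-1/2}$. Using (\ref{T1}) between grid points, we get
\begin{equation}\label{short}
\sup_{jT_1\leq t\leq(j+1)T_1}\|Z_t\|\leq C\big(\varepsilon^{1/2}+\varepsilon^{-1/2}\|Z_{jT_1}\|\big),\qquad\varepsilon=2^{-n\alpha/2}.
\end{equation}

{\em Step 3: iteration.} Constants may now depend on $T$. Put
\[
e_j=2^{-m\alpha/2}+\sup_{t\leq jT_1}\|Z_t\|.
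\]
By (\ref{T1}), $e_j\leq C$ as long as $jT_1\leq T+1$. If $e_j\leq2^{-n_0\alpha/2}$, let $n$ be the largest integer with $2^{-n\alpha/2}\geq e_j$. Then $n_0\leq n\leq m$, and (\ref{short}) gives $e_{j+1}\leq C\sqrt{e_j}$. If $e_j>2^{-n_0\alpha/2}$, the same inequality is trivial. After finitely many steps we obtain
\[
\sup_{t\leq T}\|Z_t\|\leq C(|Z_0|+2^{-m})^{\gamma'}\quad\mbox{for some }\gamma'>0 .
\]
By (\ref{T1}) with $p=4$ and Kolmogorov's criterion, the $1/8$-H\"older seminorm of $Z$ on $[0,T]$ is bounded in $L^2$. Sampling $Z$ with mesh $\eta\in(0,1]$, we deduce
\[
\Big\|\sup_{t\leq T}|Z_t|\Big\|\leq C\Big(\eta^{-1/2}\sup_{t\leq T}\|Z_t\|+\eta^{1/8}\Big).
\]
The choice $\eta=\min\{1,(|Z_0|+2^{-m})^{\gamma'}\}$ concludes the proof.
\cq

\noindent{\bf Proof of Theorem \ref{wp}.}
By Lemma \ref{stab}, $(X^{x,u,m})_m$ is a Cauchy sequence in $L^2(\Omega,C([0,T],H))$ for every $T$. Its limit is continuous and is adapted at dyadic times, hence at all times. Passing to the limit in (\ref{sum}) shows that it solves (\ref{S}). A solution of (\ref{S}) is an approximate solution of every order, so Lemma \ref{stab} gives both uniqueness and ii).

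In iii), the support is contained in the stated closure by ii). For the converse it suffices to treat continuous $v$, because $v\mapsto x^{x,u,v}$ is continuous on $L^1$. Let $X=X^{x,u}$, let $h=T/N$ be small, and put $t_k=kh$ and $\eta=h^{1+\alpha/4}$. Define
\[
A_k=\Big\{\Big|W_{t_k,t_{k+1}}-\int_{t_k}^{t_{k+1}}v\,dr\Big|\leq\eta,\quad|\WW_{t_k,t_{k+1}}|\leq\eta\Big\}.
\]
Let $B_k$ be the event that the remainder in (\ref{T2}) on $[t_k,t_{k+1}]$ has norm at most $\eta$, and that $|X_r-X_{t_k}|\leq h^{1/4}$ on this interval.

After Brownian scaling, the subset of $G$ defining $A_k$ contains a Euclidean ball of radius $h$ whose center is $O(\sqrt h)$. Since $\rho_1$ is continuous and positive at $0$, and $\dim G\leq d^2$, we get $P[A_k|\FR_{t_k}]\geq C^{-1}h^{d^2}$. On the other hand, Lemma \ref{taylor} and Burkholder's inequality give $P[B_k^c|\FR_{t_k}]\leq C_ph^{p\alpha/4}$ for every $p$. Take $p>4d^2/\alpha$. For small $h$, successive conditioning shows that $\bigcap_{k<N}(A_k\cap B_k)$ has positive probability. On this event
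\[
\Big|X_{t_{k+1}}-X_{t_k}-\int_{t_k}^{t_{k+1}}\big(b(X_{t_k},u_r)+\sigma(X_{t_k})v(r)\big)dr\Big|\leq C\eta .
\]
The path $x^{x,u,v}$ satisfies the same inequality, with a constant depending on $v$. The discrete Gronwall lemma yields $\sup_{t\leq T}|X_t-x^{x,u,v}(t)|\leq C_{v,T}h^{\alpha/4}$ on this event. So $x^{x,u,v}$ belongs to the support.
\cq

\noindent{\bf Proof of Theorem \ref{inv}.}
We show b) $\Rightarrow$ a) $\Rightarrow$ d) $\Rightarrow$ c) $\Rightarrow$ b), and c) $\Rightarrow$ e) $\Rightarrow$ b) when $\alpha\geq1/2$.
\begin{itemize}
\item e) $\Rightarrow$ b) $\Rightarrow$ a): each class of controls contains the next.

\item a) $\Rightarrow$ d): let $u$ and $v$ be constant and $x\in K$. By Theorem \ref{wp} iii), $x^{x,u,v}$ stays in $K$. Hence $|x+\nu-x^{x,u,v}(t)|^2\geq|\nu|^2$ for every proximal normal $\nu$ at $x$. Differentiating at $t=0$ gives $\langle\nu,b(x,u)+\sigma(x)v\rangle\leq0$, and $v\in\R^d$ is arbitrary.

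\item d) $\Rightarrow$ c): this is the classical proximal argument (see \cite{clsw}). For $u\in U$ and $v\in\R^d$, the map $f=b(\cdot,u)+\sigma(\cdot)v$ is bounded by $L=C(1+|v|)$ and is $L$-Lipschitz. If $y$ has a nearest point $x$ in $K$, then $\langle y-x,f(x)\rangle\leq0$ by d). So, for $h>0$,
\[
d_K(y+hf(y))^2\leq|y-x+hf(y)|^2\leq(1+2Lh)\,d_K(y)^2+L^2h^2 .
\]
The points having a nearest point in $K$ are dense in $H$ \cite{e}, so the inequality between the outer terms holds for all $y$. Along a solution of (\ref{D}), the absolutely continuous function $d_K(x(t))^2$ therefore has derivative at most $2C(1+|v(t)|)d_K(x(t))^2$ almost everywhere. Gronwall's lemma gives c).

\item c) $\Rightarrow$ b), and c) $\Rightarrow$ e) if $\alpha\geq1/2$: each path of $X^{x,u,m}$ solves (\ref{D}), so it stays in $K$ when $x\in K$. By Theorem \ref{wp} and the closedness of $K$, the same is true of the unique solution $X^{x,u}$.
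\end{itemize}
\cq

\section{Counterexamples}
Fix $0<\alpha<1$ and a sequence $r_j=q^j$, $j\geq1$, with $0<q<1$. Suppose that $f_j$ are $C^2$ maps between Hilbert spaces with $|D^kf_j|\leq Cr_j^{-k}$ for $k=0,1,2$. Then
\begin{equation}\label{lac}
\sum_jr_j^{1+\alpha}f_j\quad\mbox{is bounded, with a bounded $\alpha$-H\"older derivative,}
\end{equation}
because $\sum_j\min(r_j^\alpha,r_j^{\alpha-1}\eta)\leq C\eta^\alpha$ for all $\eta>0$.

In all three examples the last coordinate $\xi$ of the state solves a scalar equation of the form
\begin{equation}\label{E}
\begin{aligned}
d\xi_t&=\frac12\Big(\sum_jr_j^{1+\alpha}\arctan(\xi_t/r_j)\,a_j(t)+\phi_t(\xi_t)\cdot\phi'_t(\xi_t)\Big)dt+\phi_t(\xi_t)\cdot dW_t,\\
\phi_t(\xi)&=\sum_jr_j^{1+\alpha}\arctan(\xi/r_j)\,g_j(t).
\end{aligned}
\end{equation}
Here $g_j$ and $a_j$ are given progressively measurable processes, with values in $\R^d$ and $\R$, such that $|g_j|\leq C$ and $0\leq a_j\leq C/r_j$. Note that $\xi\equiv0$ is a solution. Put $I_j=[\frac1{j+1},\frac1j]$.

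\begin{lemma}\label{escape}
i) If $\lambda_t=\sum_jr_j^\alpha a_j(t)$ is a.s.\ locally integrable in $t$, then $\xi\equiv0$ is the only solution of (\ref{E}) starting at $0$.\\
ii) If $r_j^\alpha\int_{I_j}a_j\,dt\to\infty$ a.s., then (\ref{E}) has a solution with $\xi_0=0$ such that, a.s., $\xi_t>0$ for all $t>0$.
\end{lemma}

\dem
We have $|\phi_t'|\leq C$ and $|\phi_t(\xi)|\leq C|\xi|$.

i) For a suitable $C$, the process $\xi_t^2\exp(-\int_0^t(C+\lambda_r)dr)$ is a nonnegative local supermartingale starting at $0$. It therefore vanishes.

ii) The coefficients of (\ref{E}) are bounded and continuous in $\xi$. They are Lipschitz on each half-line $[\varepsilon,\infty)$, $\varepsilon>0$, uniformly in $(t,\omega)$. Let $\xi^m$ be the solution starting at $r_m$, defined until it reaches $0$. With $\psi(y)=\arctan(y)/y$, It\^o's formula gives
\[
\log\xi^m_t=A^m_t+B^m_t,\qquad A^m_t=\log r_m+\frac12\int_0^t\sum_jr_j^\alpha\,\psi(\xi^m_r/r_j)\,a_j(r)\,dr .
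\]
Here $B^m$ is an It\^o process starting at $0$, whose drift and diffusion coefficients are bounded independently of $m$. Since $A^m$ is nondecreasing, $\xi^m$ never reaches $0$. For the same reason, any solution that becomes positive stays positive. By local uniqueness the solutions $\xi^m$ cannot cross, so they decrease in $m$. By dominated convergence their limit has a continuous version $\xi$ which solves (\ref{E}) with $\xi_0=0$.

For $m\geq n$, consider the event on which
\[
r_j^\alpha\int_{I_j}a_j\,dt\geq4\log(1/q)\ \mbox{ for all }j\geq n,\qquad\sup_{t\leq1/n}|B^m_t|\leq\frac12 .
\]
Its probability is at least $1-\varepsilon_n$, where $\varepsilon_n\to0$ does not depend on $m$. We claim that on this event $A^m_{1/j}\geq\log r_j$ for $j=m,m-1,\dots,n$. This is clear for $j=m$. Suppose that it holds for $j+1$ and fails for $j$. Then $\xi^m\leq e^{1/2}r_j\leq2r_j$ on $I_j$, so that $\psi(\xi^m/r_j)\geq1/2$ there. Hence $A^m$ increases over $I_j$ by at least $\log(1/q)=\log(r_j/r_{j+1})$, a contradiction.

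Consequently $P[\xi^m_{1/n}\geq r_n/2]\geq1-\varepsilon_n$, and the same bound holds for the decreasing limit $\xi$. Thus $P[\xi_t>0\mbox{ for all }t\geq1/n]\geq1-\varepsilon_n$. Now let $n\to\infty$.
\cq

\noindent{\bf Proof of Theorem \ref{sharp}.}
In each case $K=\{\xi=0\}$. The last components of $b$ and $\sigma$ vanish on $K$, so $K$ is invariant for (\ref{D}). The other components of the solution of (\ref{S}) are explicit and do not involve $\xi$. Taking $\xi\equiv0$ gives the solution that stays in $K$. It remains to check the conditions of Lemma \ref{escape}.

\medskip\noindent
{\em Case i).} The state is $(w,y,\xi)\in\R^3$ and $r_j=4^{-j}$. Let $b=(0,u,0)$ and
\[
\sigma(w,y,\xi)=\Big(1,\ 0,\ \sum_jr_j^{1+\alpha}\arctan(\xi/r_j)\arctan(2^jw-4^jy)\Big).
\]
Assumption $(H_\alpha)$ follows from (\ref{lac}). We have $w_t=w_0+W_t$ and $y_t=y_0+\int_0^tu_r\,dr$, and $\xi$ solves (\ref{E}) with
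\[
g_j(t)=\arctan(2^jw_t-4^jy_t),\qquad a_j(t)=\frac{2^j}{1+(2^jw_t-4^jy_t)^2}.
\]
If $u$ is deterministic, so is $y_t$. Bounding the density of $w_t$ then gives $Ea_j(t)\leq\pi(2\pi t)^{-1/2}$ for all $j$. By Lemma \ref{escape} i), $K$ is invariant under all $u\in\AR$.

Now start at $0$. We construct an adapted control for which $y$ follows $2^{-j}W$ during $I_j$. Let $\tau_j=j^24^{-j}$ and $W_t=0$ for $t<0$. Let $\chi_j:\R\to[0,1]$ be smooth, supported in the interior of $I_j$ and equal to $1$ on its middle third, with $|\chi_j'|\leq Cj^2$. Put
\[
\hat y_t=\sum_j\chi_j(t)\,\frac{2^{-j}}{\tau_j}\int_{t-\tau_j}^tW_r\,dr .
\]
By L\'evy's modulus of continuity there is an a.s.\ finite $C(\omega)$ such that
\[
|W_t-W_r|\leq C(\omega)\,j^{3/2}2^{-j}\qquad\mbox{for }t\in I_j,\ t-\tau_j\leq r\leq t .
\]
It follows that $|\hat y_t'|\leq C(\omega)(j^22^{-j}+j^{-1/2})$ on $I_j$. So $\hat y$ is adapted and $C^1$, with $\hat y_0=\hat y'_0=0$. Let $u_t$ be the projection of $\hat y'_t$ onto $[-1,1]$. This control is continuous and adapted to $W$, and $y=\hat y$ on a random neighborhood of $t=0$.

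For large $j$ we thus have $|2^jW_t-4^jy_t|\leq C(\omega)j^{3/2}$ on the middle third of $I_j$. Therefore
\[
r_j^\alpha\int_{I_j}a_j\,dt\geq C(\omega)^{-1}\,2^{(1-2\alpha)j}j^{-5}\longrightarrow\infty,
\]
and Lemma \ref{escape} ii) applies.

\medskip\noindent
{\em Case ii).} The construction is inspired by lamplighter random walks \cite{kv}: at each scale, each square of the plane carries a coordinate that records the visits of $W$. The state is
\[
(w,z,\xi)\in\R^2\times\ell^2(\{1,2,\dots\}\times\Z^2)\times\R,
\]
and this space is isometric to $\ell^2$. Put $r_j=2^{-(2+\alpha)j}$ and $\beta=1-\alpha(2+\alpha)$. Then $\beta>0$, because $\alpha<\sqrt2-1$.

Let $\theta=(\theta^1,\theta^2)$ be a nonzero smooth divergence-free vector field with compact support in $(0,1)^2$. Set $\theta_{jk}(w)=\theta(2^jw-k)$ for $k\in\Z^2$. For $i=1,2$ define
\[
g^i_j(w,z)=\sum_k\arctan(z_{jk}/r_j)\,\theta^i_{jk}(w),
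\]
\[
\sigma^i(w,z,\xi)=\Big(e_i,\ \big(2^{-(1+\alpha)j}\theta^i_{jk}(w)\big)_{j,k},\ \sum_jr_j^{1+\alpha}\arctan(\xi/r_j)\,g^i_j(w,z)\Big).
\]
For fixed $j$, at most one $\theta_{jk}$ is nonzero near any given $w$. So (\ref{lac}) applies to the second component with the scales $2^{-j}$, and to the third with the scales $r_j$. This proves $(H_\alpha)$.

Start at $0$. Since ${\rm div}\,\theta=0$, the $z$-component of $c$ vanishes. Thus $w=W$ and
\[
\zeta_{jk}(t):=\frac{z_{jk}(t)}{r_j}=2^j\int_0^t\theta_{jk}(W_r)\cdot dW_r .
\]
The last coordinate solves (\ref{E}) with $g_j(t)=g_j(W_t,z(t))$ and $a_j=\sum_iDg_j^i\,\sigma^i$. Using ${\rm div}\,\theta=0$ again, we find
\[
a_j(t)=2^j\sum_k\frac{|\theta_{jk}(W_t)|^2}{1+\zeta_{jk}(t)^2}\geq0 .
\]

We first bound the denominators. From any starting point, the expected time that $W$ spends before time $1$ in a square of side $2^{-j}$ is at most
\[
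\int_0^1\min\Big(1,\frac{4^{-j}}{2\pi t}\Big)dt\leq Cj4^{-j}.
\]
By the Markov property, the $p$-th moment of this time is at most $p!\,(Cj4^{-j})^p$ for every integer $p\geq1$. Burkholder's inequality then gives $E\sup_{t\leq1}|\zeta_{jk}(t)|^{2p}\leq C_pj^p$. Hence
\[
P\Big[\max_{|k|\leq4^j}\sup_{t\leq1}|\zeta_{jk}(t)|>2^{\beta j/3}\Big]\leq C_p16^jj^p2^{-2p\beta j/3},
\]
which is summable in $j$ for large $p$. For large $j$, the path $W$ does not meet the supports of the $\theta_{jk}$ with $|k|>4^j$ before time $1$. So, almost surely, $|\zeta_{jk}|\leq2^{\beta j/3}$ on $[0,1]$ for all large $j$ and all $k$.

The numerators add up to $\Theta(2^jW_t)$, where $\Theta(w)=\sum_k|\theta(w-k)|^2$ is smooth and periodic, with mean $\bar\Theta>0$. Let $\chi$ be a smooth periodic solution of $\frac12\Delta\chi=\Theta-\bar\Theta$. It\^o's formula for $4^{-j}\chi(2^jW_t)$ shows that
\[
\Big\|\int_{I_j}\big(\Theta(2^jW_t)-\bar\Theta\big)dt\Big\|\leq C2^{-j}.
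\]
By the Borel--Cantelli lemma, a.s.\ $\int_{I_j}\Theta(2^jW_t)\,dt\geq\bar\Theta|I_j|/2$ for large $j$. Since $r_j^\alpha2^j=2^{\beta j}$, we obtain for large $j$
\[
r_j^\alpha\int_{I_j}a_j\,dt\geq C^{-1}2^{\beta j/3}j^{-2}\longrightarrow\infty,
\]
and Lemma \ref{escape} ii) applies.

\medskip\noindent
{\em Case iii).} The state is $(w,\xi)\in\R^2$ and $r_j=2^{-j}$. Let
\begin{equation}\label{third}
\sigma(w,\xi,u)=\Big(1,\ \sum_jr_j^{1+\alpha}\arctan\Big(\frac\xi{r_j}\Big)\arctan\Big(\frac{w-u}{r_j}\Big)\Big).
\end{equation}
By (\ref{lac}) this map is $C^{1,\alpha}$ jointly in $(w,\xi,u)$. The coordinate $\xi$ solves (\ref{E}) with
\[
g_j(t)=\arctan\Big(\frac{w_t-u_t}{r_j}\Big),\qquad a_j(t)=\frac{r_j}{r_j^2+(w_t-u_t)^2}.
\]
For deterministic $u$ we have again $Ea_j(t)\leq\pi(2\pi t)^{-1/2}$, so $K$ is invariant under all $u\in\AR$. Now start at $0$ and let $u_t$ be the projection of $W_t$ onto $[-1,1]$. Then $a_j=1/r_j$ on $I_j$ for large $j$, and $r_j^{\alpha-1}|I_j|\to\infty$. Lemma \ref{escape} ii) applies once more.
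\cq

\begin{remark}\label{ito}{\rm
Take $u=0$ in (\ref{third}) and change the sign of the second component. The It\^o equation $dX=\sigma(X)dW$ has Lipschitz coefficients and leaves $K=\{\xi=0\}$ invariant. Its Stratonovich drift is $-c/2$. For $w=0$ and $v=0$, the associated deterministic system reduces to
\[
\xi'=\frac12\sum_jr_j^\alpha\arctan(\xi/r_j).
\]
The right-hand side is at least $C^{-1}\xi^\alpha$ for $0<\xi\leq1$, so some solutions leave $K$. Thus, under the Lipschitz assumption on the It\^o drift made in \cite{bqrt}, the class $C^{1,1}$ is optimal on the H\"older scale even without control.}
\end{remark}

\end{document}
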